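# Uniqueness of linear factorizations into pairwise independent subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gutch and Theis proved that a random vector with finite covariance has an essentially unique linear decomposition into mutually independent, irreducible components, and asked whether pairwise independence is enough. We answer this question without any moment assumption. Among the decompositions into pairwise independent, irreducible components, those with the fewest components are automatically mutually independent, and they are unique up to the usual indeterminacies. A longer decomposition may cut a source into pieces, but none of its non-Gaussian components can mix two sources. If the sources have dimension at most $d$, then $\max(2,d)$-wise independence implies mutual independence, and this threshold is exact. We also show that a single component can be identified by testing it against the remaining coordinates one at a time, provided that these are integrable.

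*Keywords:* pairwise independence, independent subspace analysis, independent component analysis, separability

*MSC:* 62E10, 62H25

## 1. Introduction

Consider an invertible linear mixture of independent random variables, at most one of which is Gaussian. Comon [5] showed, for finite variances, that if the coordinates of the mixture are *pairwise* independent, then they are the original variables up to order and scale. This contains the uniqueness of Independent Component Analysis (ICA), which is also known without moment assumptions [7, 8]. It moreover justifies contrast functions that examine only two coordinates at a time, such as those of [1].

Independent Subspace Analysis (ISA) allows the sources to be random vectors [4]. To exclude arbitrary groupings, the sources are required to be irreducible, meaning that they cannot be split linearly into independent parts [18]. Gutch and Theis [10, Theorem 1.1] proved that the decomposition into *mutually* independent irreducible components is essentially unique when the covariance is finite. They left open whether pairwise independence suffices [10, Section 4].

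There are two obstacles. First, an irreducible source can itself have pairwise independent coordinates, so it may be cut into pieces. Second, a pair of components sees only a projection of each source, and the dependencies contributed by different sources might cancel in that projection. We show that such cancellation never produces a non-Gaussian irreducible component that mixes sources, and that cutting is always detected by counting components.

A decomposition of $\mathbf X$ is a representation $(\mathbf X_1,\dots,\mathbf X_L)=\mathbf{AX}$ with $\mathbf A$ invertible. It is *$r$-wise independent* if every family of at most $r$ of its components is mutually independent. We call $\mathbf X$ *non-degenerate* if it is not concentrated on an affine hyperplane; by Remark 2.1, assuming this loses nothing. Our main result is as follows.

**Theorem 1.1.** *Let $\mathbf X$ be any non-degenerate random vector. Among its decompositions into pairwise independent, irreducible components, those with the smallest number $M$ of components are exactly the mutually independent ones. Such a decomposition $(\mathbf S_1,\dots,\mathbf S_M)$ is unique up to order, invertible linear maps within the non-Gaussian components, and an invertible linear map of the vector of all Gaussian components.*

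*Moreover, let $(\mathbf X_1,\dots,\mathbf X_L)$ be any decomposition of $\mathbf X$ into $r$-wise independent, irreducible components, where $r\ge2$. Then*

*(i) every non-Gaussian $\mathbf X_j$ is a linear function of a single $\mathbf S_k$;*

*(ii) every non-Gaussian $\mathbf S_k$ of dimension at most $r$ is an invertible linear image of some $\mathbf X_j$;*

*(iii) either $L=M$ or $L\ge M+r$.*

We call the $\mathbf S_k$ the *sources* of $\mathbf X$. The theorem of Gutch and Theis is the special case of finite covariance and mutually independent decompositions; we do not use it in the proof. The order of independence that is needed can be read off from the sizes of the sources.

**Corollary 1.2.** *If the sources of $\mathbf X$ have dimension at most $d$, then every $\max(2,d)$-wise independent decomposition of $\mathbf X$, irreducible or not, is mutually independent. For each $d\ge3$, this is false with $(d-1)$-wise independence.*

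Section 2 sets up the model and collects the tools. Section 3 proves these results, together with a version for a single component. Section 4 gives the examples that show sharpness and discusses related work. One technical lemma is proved in the appendix.

## 2. Definition of pairwise Independent Subspace Analysis

All random variables and vector spaces are real, and almost surely equal variables are identified.

### 2.1. Notation

Vectors and matrices are bold. We write $\Pr$ for probability and $E$ for expectation. For an $n$-dimensional random vector $\mathbf X$, let
$$\langle\mathbf X\rangle:=\{\mathbf t^\top\mathbf X:\mathbf t\in\mathbb R^n\}.$$
If $\mathbf X$ is non-degenerate, then $\mathcal E=\langle\mathbf X\rangle$ is an $n$-dimensional space of random variables whose only constant is $0$. Decompositions of $\mathbf X$ correspond to direct sums $\mathcal E=U_1\oplus\dots\oplus U_L$, with $U_j=\langle\mathbf X_j\rangle$. An invertible map within a component does not change its subspace, and $\mathbf X_j$ is a linear function of $\mathbf S_k$ exactly when $\langle\mathbf X_j\rangle\subset\langle\mathbf S_k\rangle$.

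Independence of subspaces and conditioning on a subspace refer to the $\sigma$-fields that they generate.

### 2.2. Irreducibility

**Definition 2.1.** *A non-zero subspace of $\mathcal E$ is* irreducible *if it is not the direct sum of two independent non-zero subspaces. A subspace is* Gaussian *if all its elements are normally distributed, variance $0$ being allowed.*

This is the notion of [10, 18], written without coordinates. Repeated splitting shows that every non-zero subspace is a direct sum of mutually independent irreducible subspaces. A Gaussian subspace splits into independent lines, so irreducible Gaussian subspaces have dimension one. A sum of Gaussian lines that are only pairwise independent need not be Gaussian.

### 2.3. Characteristic functions

For $\xi\in\mathcal E$ put $\varphi(\xi):=E\{e^{i\xi}\}$. Subspaces $U_1,\dots,U_L$ are mutually independent if and only if
$$\varphi(\xi_1+\dots+\xi_L)=\varphi(\xi_1)\cdots\varphi(\xi_L)\qquad\text{for all }\xi_j\in U_j .$$
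We use two classical theorems.

*Cramér's theorem* [3, 13]. If the sum of two independent random variables is Gaussian, then both are Gaussian.

*Hadamard's theorem* [6, Chapter XI], in the following form. Let $f$ and $f_0$ be entire functions, not identically zero, with modulus at most $\exp(c(1+|\tau|^2))$ for some $c$. If they have the same zeros with the same multiplicities, then $f=f_0e^q$ for a polynomial $q$ of degree at most $2$.

### 2.4. Tails of sums

In the next lemma the $\eta_l$ may depend on each other arbitrarily.

**Lemma 2.1.** *Let each of the random variables $\eta_1,\dots,\eta_m$ be independent of the random variable $\zeta$, and put $\eta=\sum_l\eta_l$.*

*(i) For $x,x'\ge0$,*
$$\Pr(|\zeta|>x,\ |\eta|>x')\le\Pr(|\zeta|>x)\sum_l\Pr(|\eta_l|>x'/m).$$

*(ii) For all sufficiently large $a$ and all $x\ge0$,*
$$\Pr(|\zeta|>x+a)\le2\Pr(|\zeta+\eta|>x).$$
*In particular, $\zeta$ is bounded, integrable or square integrable whenever $\zeta+\eta$ is.*

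*Proof.* Part (i) is a union bound. For (ii), take $a$ with $\sum_l\Pr(|\eta_l|>a/m)\le1/2$. By (i), the event $\{|\zeta|>x+a,\ |\eta|\le a\}$ has probability at least $\frac12\Pr(|\zeta|>x+a)$. On this event $|\zeta+\eta|>x$. □

**Remark 2.1.** If $\mathbf X$ is degenerate, subtract a point of its support, so that every constant linear form of $\mathbf X$ becomes $0$. An irreducible component is then either non-degenerate or a scalar zero. For pairwise independent components the sum of the $\langle\mathbf X_j\rangle$ is still direct: if $\sum_j\xi_j=0$ with $\xi_j\in\langle\mathbf X_j\rangle$, then the $\xi_j$ are bounded by Lemma 2.1, and their variances add up to $0$. Hence every pairwise independent irreducible decomposition consists of exactly $n-\dim\langle\mathbf X\rangle$ deterministic components and a decomposition of $\langle\mathbf X\rangle$, to which our results apply.

## 3. Uniqueness of pairwise ISA

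We compare one component with one source at a time, merging all other sources.

**Assumption A1.** *$\mathcal E$ is a finite-dimensional space of random variables whose only constant is $0$, and $\mathcal E=V\oplus W$ with $V$ independent of $W$. The projection onto $V$ along $W$ is denoted by $P$.*

**Assumption A2.** *$U$ and $R$ are subspaces of $\mathcal E$ with $PU\subset U+R$, and $R$ is spanned by integrable random variables, each of which is independent of $U$.*

The space $R$ as a whole is not assumed to be independent of $U$. The central step is the following splitting theorem.

**Theorem 3.1.** *Assume (A1) and (A2). Then*
$$U=(U\cap V)\oplus(U\cap W)\oplus G,$$
*where $G$ is Gaussian and the three summands are mutually independent.*

We first show that pairwise independence implies (A2), including the integrability, and deduce the main results. Theorem 3.1 is then proved in Sections 3.3 and 3.4.

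### 3.1. Integrability of the cross terms

**Lemma 3.1.** *Assume (A1), and let $\mathcal E=U_1\oplus\dots\oplus U_L$ with pairwise independent $U_j$ and associated projections $Q_j$. For $l\ne j$, every element of $Q_lPU_j$ is integrable. Consequently (A2) holds for $U=U_j$ and $R=\sum_{l\ne j}Q_lPU_j$.*

*Proof.* We may assume $L\ge2$. Choose a basis $\mathcal B_j$ of each $U_j$ and put
$$T(x):=\sum_j\sum_{\xi\in\mathcal B_j}\sum_{l\ne j}\Pr(|Q_lP\xi|>x).$$
It suffices to prove $T(x)=O(x^{-2})$. For $\xi\in\mathcal B_j$ define
$$\beta:=Q_jP\xi,\qquad\alpha:=\xi-\beta,\qquad\delta:=P\xi-\beta=\sum_{l\ne j}Q_lP\xi .$$
Then $\alpha,\beta\in U_j$, and $\delta=y+z$ with
$$y:=P\delta=P\alpha\in V,\qquad z:=(I-P)\delta=-(I-P)\beta\in W .$$

Both $\alpha-y$ and $\delta-y$ lie in $W$. The event $\{|\alpha-y|\le a,\ |\delta-y|\le a\}$ is therefore independent of $y$, and it has probability at least $1/2$ for large $a$. With Lemma 2.1(i) we get
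$$\Pr(|y|>x+a)\le2\Pr(|\alpha|>x,\ |\delta|>x)\le2\Pr(|\alpha|>x)\,T(x/L).$$
Since $\beta+z$ and $\delta-z$ lie in $V$, the same argument gives
$$\Pr(|z|>x+a)\le2\Pr(|\beta|>x)\,T(x/L).$$

The summands $Q_lP\xi$ of $\delta$ are pairwise independent. After enlarging $a$, Lemma 2.1(ii) yields, for $l\ne j$,
$$\Pr(|Q_lP\xi|>2x+3a)\le2\Pr(|\delta|>2x+2a)\le4\big(\Pr(|\alpha|>x)+\Pr(|\beta|>x)\big)T(x/L).$$
One value of $a$ serves all the finitely many choices of $j,\xi,l$. Summing over them, we obtain
$$T(3x)\le\varepsilon(x)\,T(x/L)\qquad(x\ge3a),$$
where $\varepsilon(x)\to0$ as $x\to\infty$. With $\kappa=3L$, it follows that $T(\kappa x)\le\kappa^{-2}T(x)$ for all large $x$. Iterating this and using that $T$ is non-increasing gives $T(x)=O(x^{-2})$. □

### 3.2. Uniqueness of the decomposition

*Proof of Theorem 1.1.* Fix a decomposition $\mathcal E=\langle\mathbf X\rangle=V_1\oplus\dots\oplus V_M$ into mutually independent irreducible subspaces, with projections $P_k$. Minimality of $M$ will follow from the proof. Let $\mathcal E=U_1\oplus\dots\oplus U_L$ be any $r$-wise independent decomposition into irreducible subspaces, with projections $Q_j$.

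*Non-Gaussian components.* Let $U_j$ be non-Gaussian. Apply Lemma 3.1 and Theorem 3.1 with $V=V_k$ and $W=\ker P_k$. By irreducibility, either $U_j\subset V_k$ or $P_kU_j=0$. As $\sum_kP_k=I$, the first alternative holds for exactly one $k$. This proves (i). Let $I_k$ be the set of those $j$ for which $U_j$ is non-Gaussian and contained in $V_k$.

*Gaussian components.* Let $J$ index the Gaussian $U_j$, and put $\Gamma:=\bigoplus_{j\in J}U_j$, so that $\dim\Gamma=|J|$. We claim that $P_k\Gamma\subset\Gamma$.

Take $\xi\in U_j$ with $j\in J$. By Cramér's theorem $P_k\xi$ is Gaussian, so all $Q_lP_k\xi$ are square integrable by Lemma 2.1. For $l\notin J$ and $\eta:=Q_lP_k\xi$, pairwise independence gives
$$\operatorname{Var}\eta=\operatorname{Cov}(\eta,P_k\xi).$$
If $l\notin I_k$, then $\eta$ is independent of $P_k\xi$. If $l\in I_k$, then $\eta$ is independent of $\xi$, and also independent of $\xi-P_k\xi$. In both cases the covariance vanishes. Thus $\eta=0$, which proves the claim.

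Writing $\Gamma_k:=P_k\Gamma$, we now have
$$\Gamma=\bigoplus_k\Gamma_k,\qquad V_k=\Gamma_k\oplus\bigoplus_{j\in I_k}U_j .$$
The numbers $c_k:=\dim\Gamma_k+|I_k|$ therefore satisfy
$$1\le c_k\le\dim V_k,\qquad\sum_kc_k=L. \tag{1}$$

*Sources with $c_k\le r$.* Choose $J_k\subset J$ with $|J_k|=\dim\Gamma_k$ such that $P_k$ maps $\bigoplus_{j\in J_k}U_j$ onto $\Gamma_k$. If $c_k\le r$, the $U_j$ with $j\in I_k\cup J_k$ are mutually independent.

Given $y\in\Gamma_k$, pick $\gamma\in\bigoplus_{j\in J_k}U_j$ with $\gamma=y+z$ and $z\in\ker P_k$. Then $\gamma$ is Gaussian, and so are $y$ and $z$ by Cramér's theorem. For any $u_j\in U_j$, $j\in I_k$,
$$\varphi\Big(y+\sum_ju_j\Big)\varphi(z)=\varphi\Big(\gamma+\sum_ju_j\Big)=\varphi(y)\varphi(z)\prod_j\varphi(u_j).$$
Cancelling $\varphi(z)\neq0$ shows that the Gaussian space $\Gamma_k$ and the $U_j$, $j\in I_k$, are mutually independent. Hence $V_k$ splits into $c_k$ mutually independent non-zero subspaces, and irreducibility forces $c_k=1$. So $V_k$ is either one non-Gaussian $U_j$ or the Gaussian line $\Gamma_k$.

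*Conclusion.* Each $c_k$ equals $1$ or is at least $r+1$. Together with (1) and the preceding step, this proves (ii), (iii) and the minimality of $M$.

If $L=M$, then all $c_k=1$. The non-Gaussian $U_j$ are then exactly the non-Gaussian $V_k$, and $\Gamma$ is the sum of the Gaussian $V_k$. This is the asserted uniqueness. In this case $\Gamma$ is a Gaussian space, so its uncorrelated lines $U_j$, $j\in J$, are mutually independent. Hence all the $U_j$ are mutually independent.

Conversely, if the $U_j$ are mutually independent, we may take $r\ge\dim\mathcal E$. Then all $c_k=1$ and $L=M$. □

*Proof of Corollary 1.2.* Put $r=\max(2,d)$ and split each component into mutually independent irreducible pieces. Any $r$ pieces come from at most $r$ components, so the refined decomposition is $r$-wise independent. For it, (1) gives $c_k\le r$, and hence $c_k=1$, for all $k$. The pieces are thus mutually independent, and so are the original components. Sharpness is shown in Example 4.1. □

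Theorem 3.1 also applies when only one component is extracted and nothing is known about the dependence among the remaining coordinates.

**Theorem 3.2.** *Let $\mathbf S=(\mathbf S_1,\dots,\mathbf S_M)$ be non-degenerate with mutually independent $\mathbf S_k$, and let $(\mathbf X_1,\eta_1,\dots,\eta_m)=\mathbf{AS}$ with $\mathbf A$ invertible. Suppose that each scalar $\eta_l$ is integrable and independent of $\mathbf X_1$. Then every non-Gaussian source of $\mathbf X_1$ is a linear function of a single $\mathbf S_k$.*

*Proof.* Let $P_k$ be the projections associated with the spaces $V_k=\langle\mathbf S_k\rangle$. For each $k$, (A1) and (A2) hold with $V=V_k$, $W=\ker P_k$, $U=\langle\mathbf X_1\rangle$ and $R$ the span of the $\eta_l$. Refine the splitting of Theorem 3.1 into mutually independent irreducible pieces. By Theorem 1.1, every non-Gaussian source of $\mathbf X_1$ occurs among these pieces, so it lies in $V_k$ or in $\ker P_k$. It cannot lie in every $\ker P_k$. □

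### 3.3. The mixed subspace

We turn to the proof of Theorem 3.1 and assume (A1) and (A2) for the rest of this section. Every $\delta\in R$ is a finite sum of integrable variables, each independent of $U$. Therefore
$$E\{\delta\mid U\}=E\{\delta\},\qquad E\{|\delta|\mid U\}\le C_\delta \tag{2}$$
for some constant $C_\delta$. The first identity gives $U\cap R=0$. So there are unique linear maps $B:U\to U$ and $D:U\to R$ with
$$P\xi=B\xi+D\xi\qquad(\xi\in U).$$
Applying $P$ and $I-P$ to this equation gives
$$PD\xi=P(I-B)\xi,\qquad(I-P)D\xi=-(I-P)B\xi. \tag{3}$$
Exchanging $V$ and $W$ preserves the assumptions and replaces $P,B,D$ by $I-P,\ I-B,\ -D$. The operator $B$ is familiar from the theory of two orthogonal projections [11]. We have no inner product here, and (2) takes its place.

**Lemma 3.2.** *We have $U=(U\cap V)\oplus(U\cap W)\oplus G$, where $G$ is a $B$-invariant subspace on which $B$ and $I-B$ are invertible.*

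*Proof.* By the primary decomposition of $B$ and the symmetry between $V$ and $W$, it suffices to show
$$\ker(I-B)^2=\ker(I-B)=U\cap V .$$
Clearly $B\xi=\xi$ for $\xi\in U\cap V$. Conversely, let $B\xi=\xi$ and write $\xi=y+z$ with $y\in V$, $z\in W$. Then $z=-D\xi\in R$, so (2) gives, for real $\tau$,
$$0=E\{(z-Ez)e^{i\tau\xi}\}=\varphi(\tau y)\,E\{(z-Ez)e^{i\tau z}\}.$$
For small $\tau$ we have $\varphi(\tau y)\ne0$. Hence the characteristic function of $z-Ez$ has derivative zero near $0$, and equals $1$ there. Thus $z$ is constant, so $z=0$ and $\xi\in V$.

Now let $(I-B)^2\xi=0$. Put $\alpha:=(I-B)\xi$, which lies in $U\cap V$ by what we just proved, and $z:=(I-P)\xi\in W$. Then $D\xi=\alpha-z$. The variables $\alpha$ and $z$ are independent, and integrable by Lemma 2.1. By (2), $E\{D\xi\mid\alpha\}=\alpha-Ez$ is constant. Hence $\alpha=0$. □

Fix $\xi\in G$ and write $\xi=y+z$ with $y\in V$, $z\in W$. Taking inverses on $G$, put $\delta:=D(I-B)^{-1}\xi$ and $\delta':=-DB^{-1}\xi$. By (3),
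$$\delta=y+z',\qquad\delta'=y'+z\qquad\text{with }\delta,\delta'\in R,\quad y'\in V,\quad z'\in W. \tag{4}$$

### 3.4. Gaussianity of the mixed subspace

The conditional bound in (2) forces very light tails. This is the content of the next lemma, which is proved in Appendix A.

**Lemma 3.3.** *Let the pair $(y,y')$ be independent of the pair $(z,z')$, and put $\xi=y+z$. Suppose that, for some constant $C>0$,*
$$E\{|y+z'|\mid\xi\}\le C,\qquad E\{|y'+z|\mid\xi\}\le C .$$
*Then there is a constant $c$ such that $E\{e^{sy}\}$ and $E\{e^{sz}\}$ are at most $\exp(c(1+s^2))$ for all real $s$.*

**Lemma 3.4.** *For every $\xi\in G$, both $y=P\xi$ and $z=(I-P)\xi$ are Gaussian. In particular $G$ is Gaussian.*

*Proof.* Let $\eta\in R$ be independent of $U$. By Lemma 2.1, $P\eta$ is integrable. For $\tau\in\mathbb C$ and $t\in\mathbb R$ define
$$f(\tau,t):=E\{e^{i\tau y+itP\eta}\},\qquad g(\tau,t):=E\{e^{i\tau z+it(I-P)\eta}\}.$$
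By (2), (4) and Lemma 3.3, these functions are jointly continuous, entire in $\tau$, and bounded in modulus by $\exp(c(1+|\tau|^2))$. Independence of $V$ and $W$, and of $\xi$ and $\eta$, gives
$$f(\tau,t)\,g(\tau,t)=f(\tau,0)\,g(\tau,0)\,\varphi(t\eta) \tag{5}$$
for real $\tau$, and hence for complex $\tau$. Choose $\varepsilon>0$ such that $\varphi(t\eta)\ne0$ and $|f(\tau,t)-1|<1$ for $\tau,t\in(-\varepsilon,\varepsilon)$.

Let $Z$ be the zero set of $f(\cdot,0)g(\cdot,0)$; it is discrete. By (5), all zeros of $f(\cdot,t)$ lie in $Z$ when $|t|<\varepsilon$. Around a point of $Z$, take a closed disc containing no other point of $Z$. None of these functions $f(\cdot,t)$ vanishes on its boundary, so the winding number along the boundary does not depend on $t$. By the argument principle, $f(\cdot,t)$ and $f(\cdot,0)$ have the same zeros with the same multiplicities.

By Hadamard's theorem, with the principal logarithm,
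$$\tau\mapsto\log f(\tau,t)-\log f(\tau,0)$$
is a polynomial of degree at most $2$ on $(-\varepsilon,\varepsilon)$. Divide by $it$ and let $t\to0$. Pointwise limits preserve polynomials of degree at most $2$, so
$$\tau\mapsto\frac{E\{(P\eta)e^{i\tau y}\}}{\varphi(\tau y)} \tag{6}$$
is a polynomial near $0$.

The expression (6) is linear in $\eta$, and the variables $\eta$ considered so far span $R$. The conclusion therefore holds for every $\eta\in R$, whether or not it is independent of $U$. Take $\eta=\delta$ from (4), so that $P\eta=y$. Then the logarithmic derivative of $\varphi(\tau y)$ is a polynomial near $0$. Thus $f(\tau,0)=e^{p(\tau)}$ near $0$ for a polynomial $p$, and by analyticity on all of $\mathbb C$. The growth bound forces $\deg p\le2$, so $y$ is Gaussian. By symmetry $z$ is Gaussian, and hence so is $\xi$. □

It remains to establish independence of the three summands.

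*Proof of Theorem 3.1.* Take $G$ from Lemma 3.2, and let $\xi=y+z\in G$ and $\delta=y+z'$ be as in (4). For $v\in U\cap V$ put $f_v(\tau):=\varphi(\tau y+v)$, $\tau\in\mathbb R$. The variables $y$ and $z'$ are integrable, and $\tau\xi+v\in U$. By (2) and the independence of $V$ and $W$,
$$0=E\{(\delta-E\delta)e^{i(\tau\xi+v)}\}=-if_v'(\tau)\,\varphi(\tau z)+f_v(\tau)\,E\{(z'-E\delta)e^{i\tau z}\}.$$
By Lemma 3.4, $\varphi(\tau z)$ never vanishes. So $f_v'=bf_v$ on the whole real line, with a continuous function $b$ that does not depend on $v$. Comparing with $v=0$ gives $f_v(1)=f_v(0)f_0(1)$, that is,
$$\varphi(y+v)=\varphi(y)\varphi(v).$$
By symmetry, $\varphi(z+w)=\varphi(z)\varphi(w)$ for $w\in U\cap W$. Hence
$$\varphi(\xi+v+w)=\varphi(y+v)\,\varphi(z+w)=\varphi(\xi)\varphi(v)\varphi(w).$$
So $G$, $U\cap V$ and $U\cap W$ are mutually independent, and $G$ is Gaussian by Lemma 3.4. □

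## 4. Discussion and Conclusion

Four examples show that the restrictions in our results are needed.

**Example 4.1** (the thresholds). Let $r\ge2$, let $\epsilon_1,\dots,\epsilon_r$ be independent symmetric signs, and consider the classical vector
$$\mathbf X=(\epsilon_1,\dots,\epsilon_r,\ \epsilon_1\cdots\epsilon_r).$$
Its $r+1$ coordinates are $r$-wise, but not mutually, independent. Theorem 1.1 gives $r+1\ge M+r$, so $M=1$ and $\mathbf X$ is irreducible. Thus parts (ii) and (iii) are sharp. Taking $r=d-1$ proves the last claim of Corollary 1.2.

**Example 4.2** (minimality). Let $\mathbf X$ be uniform on $\{\pm\mathbf e_1,\dots,\pm\mathbf e_4\}$. Let $\mathbf H$ be a $4\times4$ Hadamard matrix, and let $\mathbf H'$ be $\mathbf H$ with its first column negated. The coordinates of $\mathbf{HX}$ are uncorrelated symmetric signs, hence pairwise independent. The same holds for $\mathbf H'\mathbf X$. A row of $\mathbf H$ and a row of $\mathbf H'$ have scalar product $\pm2$, so they are not parallel. We thus have two pairwise independent irreducible decompositions of equal length with no component in common.

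**Example 4.3** (Gaussian components can mix sources). Let
$$\mathbf S_1=(|g_1|\epsilon_1,\ |g_2|\epsilon_2,\ |g_3|\epsilon_1\epsilon_2),$$
where the standard Gaussians $g_l$ and the symmetric signs $\epsilon_l$ are all independent. The coordinates are pairwise independent standard Gaussians with non-negative product. They are therefore not mutually independent, and $\mathbf S_1$ is irreducible as in Example 4.1. Let $\mathbf S_2$ be an independent copy. Any two of the six coordinates of $(\mathbf S_1+\mathbf S_2,\ \mathbf S_1-\mathbf S_2)$ are jointly Gaussian and uncorrelated, hence independent. Yet each coordinate involves both sources. So the word "non-Gaussian" cannot be removed from Theorem 1.1(i).

**Example 4.4** (integrability in Theorem 3.2). We use two couplings found by Puccetti, Rigo, Wang and Wang [16, Example 2.6]. Let $\Pr(N=m)=2^{-m-1}$ for $m\ge0$, and let $y,\zeta,\beta$ be uniform on $\{0,1\}$, all four variables being independent. Put
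$$(\eta_1,\eta_2,\eta_3):=\begin{cases}(2^N,\ 2^N,\ -2^{N+1})&\text{if }\zeta=0,\\(2^{N+1},\ 1,\ -2^{N+1})&\text{if }\zeta=1,\ \beta=0,\\(1,\ 2^{N+1},\ -2^{N+1})&\text{if }\zeta=1,\ \beta=1.\end{cases}$$
Each $\eta_l$ has the same law given $\zeta=0$ as given $\zeta=1$, and $\eta_1+\eta_2+\eta_3=\zeta$. The vector is non-degenerate, since it takes the affinely independent values $(1,1,-2)$, $(2,2,-4)$, $(2,1,-2)$ and $(1,2,-2)$.

Take $\mathbf S_1=y$ and $\mathbf S_2=(\eta_1,\eta_2,\eta_3)$. The non-Gaussian scalar $X_1=y+\eta_1+\eta_2+\eta_3=y+\zeta$ is independent of each $\eta_l$, but mixes $\mathbf S_1$ and $\mathbf S_2$. All moments of order $p<1$ are finite, so no such moment can replace the first moment in Theorem 3.2. In Theorem 1.1 this behaviour is excluded by Lemma 3.1.

The possible failure of pairwise criteria in ISA is not new: Póczos and Lőrincz [15] already considered sources with dependent but pairwise independent coordinates. Theorem 1.1 describes how far this failure can go. Garrote-López and Stephenson [9] study independent blocks through cumulant tensors, and point out that the Ghurye–Olkin vector version of the Darmois–Skitovich theorem does not suffice to extend Comon's theorem to vectors. Mesters and Zwiernik [14] and Ribot, Seigal and Zwiernik [17] weaken independence for scalar components, under genericity conditions on moments or cumulants. Our results need neither genericity nor prescribed block sizes.

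The proof differs from that of [10], which differentiates the logarithm of the joint characteristic function twice and uses that this function factorizes for both decompositions. Passing from tail inequalities to entire characteristic functions is a classical method in characterization theory [3, 12], as is the study of factors through their zeros [13]. Belomestny [2] treats a question related to equation (5), namely when independence of linear forms in i.i.d. pairs forces independence within each pair. What makes pairwise independence sufficient here is that the properties (2) and (6) survive the addition of variables, although independence of $U$ does not.

In practical terms, a contrast that vanishes exactly at pairwise independence identifies the ISA, once the components are required to be irreducible and as few as possible. For sources of dimension at most two, the second requirement is automatic. Our results concern exact independence. We do not obtain a quantitative version for approximately independent pairs, and we leave open the corresponding question under additive noise.

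## Appendix A.

*Proof of Lemma 3.3.* We first find $\lambda_0>0$, depending only on $C$, such that $\xi$ is integrable and
$$E\{e^{\lambda_0|\xi-E\xi|}\}\le2. \tag{A.1}$$

By Lemma 2.1 the variables $y,y',z,z'$ are integrable. Denote centred variables by a bar. Since $|E\{y+z'\}|\le C$ and $|E\{y'+z\}|\le C$, we have
$$E\{|\bar y+\bar z'|\mid\xi\}\le2C,\qquad E\{|\bar y'+\bar z|\mid\xi\}\le2C .$$
By independence and Jensen's inequality, each of $\bar y,\bar y',\bar z,\bar z'$ has absolute mean at most $2C$. Put $a:=8C$. The event $\Omega:=\{|\bar z|+|\bar z'|\le a\}$ is independent of $y$, and has probability at least $1/2$ by Markov's inequality.

Fix $N>0$ and let $h(x):=\min(|x|,N)$, an even subadditive function. Put $m(\lambda):=E\{e^{\lambda h(\bar\xi)}\}$. On $\Omega$ we have $|\bar y|\le|\bar y+\bar z'|+a$ and $h(\bar y)\le h(\bar\xi)+a$. For $0\le\lambda\le1$ it follows that
$$\begin{aligned}E\{(1+|\bar y|)e^{\lambda h(\bar y)}\}&\le2E\{1_\Omega(1+|\bar y|)e^{\lambda h(\bar y)}\}\\&\le2e^aE\{(1+a+|\bar y+\bar z'|)e^{\lambda h(\bar\xi)}\}\le K\,m(\lambda),\end{aligned}$$
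where $K:=2e^a(1+a+2C)$. By symmetry the same bound holds with $\bar z$ in place of $\bar y$. Since $y$ and $z$ are independent,
$$m'(\lambda)=E\{h(\bar\xi)e^{\lambda h(\bar\xi)}\}\le E\{(1+|\bar y|)e^{\lambda h(\bar y)}\}\,E\{(1+|\bar z|)e^{\lambda h(\bar z)}\}\le K^2m(\lambda)^2 .$$
As $m(0)=1$, we get $1/m(\lambda)\ge1-K^2\lambda$. Hence $m(\lambda_0)\le2$ for $\lambda_0:=1/(2K^2)$. Letting $N\to\infty$ proves (A.1).

Now let $s$ be any real number with $E\{e^{s\xi}\}<\infty$, and let $E_s$ denote expectation under the probability measure with density $e^{s\xi}/E\{e^{s\xi}\}$. This density is a product of a function of $y$ and a function of $z$, so $(y,y')$ and $(z,z')$ remain independent. It is also a positive function of $\xi$, so conditional expectations given $\xi$ are unchanged. The hypotheses of the lemma therefore hold under the new measure with the same $C$, and (A.1) gives
$$E_s\{e^{\lambda_0|\xi-E_s\xi|}\}\le2. \tag{A.2}$$
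In particular $E\{e^{s'\xi}\}<\infty$ whenever $|s'-s|\le\lambda_0$. Starting from $s=0$, we conclude that $E\{e^{s\xi}\}=E\{e^{sy}\}E\{e^{sz}\}$ is finite for every real $s$.

The functions $F_y(s):=\log E\{e^{sy}\}$ and $F_z(s):=\log E\{e^{sz}\}$ are thus smooth and convex. By (A.2),
$$F_y''(s)+F_z''(s)=E_s\{(\xi-E_s\xi)^2\}\le4/\lambda_0^2 .$$
Hence $F_y(s)\le sE\{y\}+2s^2/\lambda_0^2$, and likewise for $z$. □

## References

[1] F. R. Bach and M. I. Jordan. Kernel independent component analysis. *Journal of Machine Learning Research*, 3:1–48, 2002.

[2] D. Belomestny. Constraints on distributions imposed by properties of linear forms. *ESAIM: Probability and Statistics*, 7:313–328, 2003.

[3] W. Bryc. *The Normal Distribution: Characterizations with Applications*. Lecture Notes in Statistics 100, Springer, 1995.

[4] J.-F. Cardoso. Multidimensional independent component analysis. *Proc. ICASSP*, 4:1941–1944, 1998.

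[5] P. Comon. Independent component analysis, a new concept? *Signal Processing*, 36(3):287–314, 1994.

[6] J. B. Conway. *Functions of One Complex Variable I*. Second edition, Springer, 1978.

[7] J. Eriksson and V. Koivunen. Identifiability and separability of linear ICA models revisited. *Proc. ICA*, pages 23–27, 2003.

[8] P. Forré. Foundations of independent component analysis. arXiv:2608.13229, 2026.

[9] M. Garrote-López and M. Stephenson. Cumulant tensors in partitioned independent component analysis. arXiv:2402.10089, 2024.

[10] H. W. Gutch and F. J. Theis. Uniqueness of linear factorizations into independent subspaces. *Journal of Multivariate Analysis*, 112:48–62, 2012.

[11] P. R. Halmos. Two subspaces. *Transactions of the American Mathematical Society*, 144:381–389, 1969.

[12] A. M. Kagan, Y. V. Linnik, and C. R. Rao. *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

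[13] Y. V. Linnik and I. V. Ostrovskii. *Decomposition of Random Variables and Vectors*. American Mathematical Society, 1977.

[14] G. Mesters and P. Zwiernik. Non-independent components analysis. *Annals of Statistics*, 52(6), 2024.

[15] B. Póczos and A. Lőrincz. Independent subspace analysis using geodesic spanning trees. *Proc. ICML*, 2005.

[16] G. Puccetti, P. Rigo, B. Wang, and R. Wang. Centers of probability measures without the mean. arXiv:1704.02660, 2017.

[17] A. Ribot, A. Seigal, and P. Zwiernik. Beyond independent component analysis: identifiability and algorithms. arXiv:2510.07525, 2025.

[18] F. J. Theis. Towards a general independent subspace analysis. *Proc. NIPS*, pages 1361–1368, 2006.
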